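# A variable bandwidth that removes the leading pointwise bias of local linear multivariate regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study heteroscedastic local linear regression in $d$ dimensions, with a bounded, symmetric, nonnegative, compactly supported kernel and a separate bandwidth for each observation. Suppose the design density, the variance function and the Hessian of the regression function are continuous. We show that enlarging a vanishing fraction of the bandwidths, in a pattern with a random origin, removes the leading conditional bias at each fixed interior point and leaves the asymptotic variance unchanged. If the density and the Hessian are Hölder continuous of order $\beta-2$, where $2<\beta\le3$, any rate slower than the minimax rate $n^{-\beta/(2\beta+d)}$ can be attained in probability. For the usual kernels, a bounded design density of bounded support, variances bounded away from zero, and polynomially bounded bandwidths chosen without the responses, the exponent $3/(d+6)$ cannot be improved on a set of positive volume, even over cubic regression functions.

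**Keywords:** bias reduction; heteroscedasticity; local linear regression; rate of convergence; variable bandwidth.

## 1 Introduction

Our subject is how much can be gained in nonparametric regression by giving each observation its own bandwidth. Fan and Gijbels (1992) analysed the local linear estimator of this kind for one covariate. Ye, Hyndman and Li (2006) obtained its bias, variance and limit distribution for $d$ covariates and heteroscedastic errors, extending the constant bandwidth results of Ruppert and Wand (1994). In this theory the bandwidth at $X_i$ is $h_n\alpha(X_i)$ for a fixed smooth function $\alpha$. The bias has exact order $h_n^2$ wherever the Laplacian of the regression function is nonzero. Thus $\alpha$ affects the constants, but not the rate $n^{-2/(d+4)}$.

Several papers treat related problems. Abramson (1982) showed that a variable bandwidth can cancel the leading bias of a density estimator. Hall (1990) and Nakarmi, Sang and Ge (2021) gave analogues for univariate kernel regression, with bandwidths that involve the unknown curves. The improvements of local linear regression known to us that work for all regression functions change the estimator. Choi and Hall (1998) reduce the bias by centring the fit away from the point of estimation, and Calonico, Cattaneo and Farrell (2018) study subtraction of an estimated bias. Cheng and Peng (2006) and Young, Shah and Samworth (2026) reduce the variance by a constant factor. Faster rates are also available from local polynomials of higher degree.

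We keep the estimator and the kernel of Ye et al. (2006), and let the bandwidth function oscillate on scales that shrink with $n$. The oscillation skews the fitting window at most points simultaneously. That a skewed window can cancel the bias is the idea of Choi and Hall. We also borrow the cancellation of moments across several bandwidths from Schucany and Sommers (1977), and the use of a sawtooth to prescribe a gradient off a small set, as in Alberti (1991).

Under continuity assumptions, and with a random origin for the oscillation, we recover the theorem of Ye et al. with the same variance and with zero asymptotic bias. With a Lipschitz density and Hessian, the exponent of the pointwise rate rises from $2/(d+4)$ to $3/(d+6)$. Under the conditions of Section 4, which cover the usual kernels, no polynomially bounded bandwidths chosen without the responses give a larger exponent, in any dimension.

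## 2 Local linear regression with an oscillating bandwidth

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^d$ has density $f$ and
$$Y=m(X)+U,\qquad \mathrm E(U\mid X)=0,\qquad \mathrm{Var}(U\mid X=x)=\sigma^2(x).$$
Write $K_b(u)=b^{-d}K(u/b)$, the normalization used in the proofs of Ye et al. The estimator $\hat m_n(x,h_n,\alpha)$ is the intercept $\theta_0$ in the minimizer of
$$\sum_{i=1}^n\{Y_i-\theta_0-\theta_1^T(X_i-x)\}^2K_{h_n\alpha(X_i)}(X_i-x).\tag{1}$$
We use the following conditions at a fixed point $x$.

- **(A1)** $K$ is bounded, nonnegative and zero for $|u|>\rho_1$. Also $K(-u)=K(u)$, $\int K=1$ and $\int uu^TK(u)\,du=\mu_2I$.
- **(A2)** $f(x)>0$, and $f$, $\sigma^2$ and the Hessian $H_m$ are continuous near $x$.
- **(A3)** $\alpha$ is positive and continuously differentiable, and $\alpha$, $1/\alpha$ and $\nabla\alpha$ are bounded.
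- **(A4)** $\mathrm E(U^21_{\{|U|>s\}}\mid X=y)\to0$ as $s\to\infty$, uniformly for $y$ near $x$.

Let $\omega$ be a concave nondecreasing function with $\omega(0+)=0$ and $\omega(s)\ge\min(s,1)$, such that for $y$ near $x$,
$$|f(y)-f(x)|+\|H_m(y)-H_m(x)\|\le C\omega(|y-x|).$$
Such a function always exists under (A2). Put $R(K)=\int K^2$ and
$$\Sigma(x)=R(K)\,\alpha^{-d}(x)\,\sigma^2(x)/f(x).$$
For $h_n=cn^{-1/(d+4)}$, Theorem 1 of Ye et al. gives asymptotic normality with variance $\Sigma(x)/(nh_n^d)$ and bias
$$\tfrac12h_n^2\mu_2\alpha^2(x)\operatorname{tr}H_m(x).\tag{2}$$
(They write the sum of all entries of $H_m$, but the off-diagonal terms integrate to zero.)

We now modify $\alpha$. Write $h=h_n$, take integers $M=M_n\to\infty$, and set
$$q=M^{-12},\qquad \kappa=(31-4q)/3,\qquad (c_1,c_2,c_3,c_4)=(-7,14,-9,2)/2520.$$
Then $\sum_jc_jj^k=0$ for $k=0,2,4$, and $\sum_jc_jj^6=1$. Choose a homogeneous cubic polynomial $P$ with
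$$\int K(u)P(u)\,u_1uu^T\,du=I.\tag{3}$$
This is possible because the Gram matrix of the cubic monomials under $K$ is positive definite.

Given an origin $\xi\in\mathbb R^d$, let $z(y)$ be the vector of fractional parts of $(y-\xi)/(M^7h)$. Let $t(y)$ be the fractional part of $(y_1-\xi_1)/(Mh)$. Define six multipliers $a_j$ and their shares $p_j$ by
$$\begin{aligned}
a_j&=jM^6,& p_j(y)&=q\Big\{1+\frac{3\kappa\mu_2c_jP(z(y))}{M\alpha^4(y)}\Big\},\quad j=1,\dots,4,\\
a_5&=2,& p_5(y)&=\frac{\kappa\,t(y)}{M-t(y)},\\
a_0&=1,& p_0(y)&=1-4q-p_5(y).
\end{aligned}\tag{4}$$
The shares sum to one. For large $M$ we have $0\le p_j\le\bar p_j$, where $\bar p_0=1$, $\bar p_1=\dots=\bar p_4=2q$ and $\bar p_5=11/M$.

Tile $\mathbb R^d$ by cubic cells of side $\eta\le h$. Here $\eta$ depends only on $K,\alpha,h,M$ and is small enough for (10) in the Appendix. Cut each cell into six boxes whose volumes are the integrals of $p_0,\dots,p_5$ over that cell, and let $A_j$ be the union of the $j$th boxes. Mollify $\sum_ja_j1_{A_j}$ on a scale so fine that it changes on at most a fraction $n^{-2}$ of each cell. Multiply the result by $\alpha$, and call the product $\alpha_n$.

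The function $\alpha_n$ is continuously differentiable, and equals $\alpha$ except on a fraction $O(1/M+n^{-2})$ of each cell. Given $\alpha$, $h$ and $M$, it does not depend on $m$, $f$, $\sigma^2$ or $x$.

Finally, put $\lambda=\rho_1\sup\alpha$. Let $E_n$ be the set of points within $4\lambda M^6h$ of a discontinuity of $z$, or within $2\lambda h$ of a discontinuity of $t$. This set is periodic, and fills at most a fraction $(8d+4)\lambda/M$ of its period cube of side $M^7h$.

The following theorem, proved in the Appendix, is our main result. We write $\mathcal X=(X_1,\dots,X_n,\xi)$.

**Theorem 1** *Assume (A1)–(A3). Let $M_n\to\infty$ and $M_n^4\delta_n\to0$, where*
$$\delta_n=\omega(M_n^6h_n)+M_n^6(nh_n^d)^{-1/2}.$$
*Suppose either that $\xi$ is uniform on $[0,M_n^7h_n)^d$ and independent of the data, or that $\xi$ is nonrandom and $x\notin E_n$ for all large $n$. Then*

1. $\mathrm E[\hat m_n(x,h_n,\alpha_n)\mid\mathcal X]-m(x)=O_p(h_n^2M_n^4\delta_n)=o_p(h_n^2)$;
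2. $\mathrm{Var}[\hat m_n(x,h_n,\alpha_n)\mid\mathcal X]=(nh_n^d)^{-1}\{\Sigma(x)+o_p(1)\}$; *and*
3. *if also (A4) holds and $nh_n^{d+4}M_n^8\delta_n^2\to0$, then*
$$(nh_n^d)^{1/2}[\hat m_n(x,h_n,\alpha_n)-m(x)]\xrightarrow{d}N(0,\Sigma(x)).$$

Result 2 is the variance formula of Ye et al., so $\alpha$ can still be used to adjust for heteroscedasticity. Result 1 shows that the term (2) has disappeared. The condition $M_n^4\delta_n\to0$ holds whenever $h_n\to0$, $nh_n^d\to\infty$ and $M_n$ grows slowly enough.

## 3 Using the oscillation to improve the rate of convergence

With (2) removed, larger bandwidths can be used. Let MSE denote the mean squared error of $\hat m_n(x,h_n,\alpha_n)$ conditional on $\mathcal X$.

**Corollary 1** *Assume (A1)–(A4). In results 1 and 2, use the random origin and let $M_n\to\infty$ slowly enough.*

1. *If $h_n=cn^{-1/(d+4)}$, then $n^{2/(d+4)}[\hat m_n-m(x)]\xrightarrow{d}N(0,c^{-d}\Sigma(x))$. If instead $h_n=M_nn^{-1/(d+4)}$, then $\mathrm{MSE}=o_p(n^{-4/(d+4)})$.*
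2. *Let $f$ and $H_m$ be Hölder continuous of order $\beta-2$ near $x$, where $2<\beta\le3$. All three results of Theorem 1 hold if $nh_n^d\to\infty$ and $nh_n^{d+2\beta}\to0$. In particular, if $r_n\to0$ and $r_nn^{\beta/(2\beta+d)}\to\infty$, the choice $nh_n^d=r_n^{-2}$ gives $\mathrm{MSE}=O_p(r_n^2)$.*
3. *Let the assumptions on the model in result 2 hold throughout an open set. Then one nonrandom sequence $h_n\alpha_n$ gives $\mathrm{MSE}=O_p(n^{-2\beta/(2\beta+d)}\log^{41}n)$, and the centred normal limit, at almost every point of that set.*

*Proof.* In results 1 and 2, both $M^4\delta_n$ and $nh^{d+4}M^8\delta_n^2$ tend to zero for each fixed $M$. They therefore do so when $M_n\to\infty$ slowly enough. For result 2 this uses $\omega(s)=s^{\beta-2}$, which gives
$$M^4\delta_n\le M^{10}\{h^{\beta-2}+(nh^d)^{-1/2}\},\qquad nh^{d+4}M^8\delta_n^2\le2M^{20}(nh^{d+2\beta}+h^4).$$

For result 3, let $k$ be the integer nearest to $\log_2(n\log^{41}n)/(2\beta+d)$. Take $\xi=0$, $h_n=2^{-k}$ and $M_n=k^2$. Both displayed bounds tend to zero. The set $E_n$ depends only on $k$, and meets any bounded set in volume $O(k^{-2})$. By the Borel–Cantelli lemma, almost every $x$ lies outside $E_n$ for all large $n$. ∎

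When $\sigma^2(x)>0$, every bandwidth $cn^{-1/(d+4)}\alpha$ covered by the theorem of Ye et al. has MSE of exact order $n^{-4/(d+4)}$. Result 1 improves on all of these by an unbounded factor, with no extra derivatives.

Stone (1980) proved that, with normal errors and a regular design, no estimator of $m(x)$ converges faster than $n^{-\beta/(2\beta+d)}$ uniformly over a Hölder ball of order $\beta$. Our bounds are uniform over such balls, since $m$ enters the proof only through a Taylor expansion. Result 2 is therefore optimal up to a factor that diverges arbitrarily slowly.

### 3.1 Univariate regression

For $d=1$, equation (3) gives $P(u)=u^3/\int u^6K$, which is $21u^3$ for the Epanechnikov kernel.

This case also explains the construction. Let $s_k$ be the $k$th moment about $x$ of the normalized weights in (1). The bias for a quadratic is proportional to $s_2^2-s_1s_3$, and for fixed smooth $\alpha$ the second term is negligible. The four large multipliers make $s_3$ of order $M^2h^3$. The sawtooth $p_5$ makes $s_1$ of order $h/M^2$. The constants in (4) match their product to $s_2^2$.

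### 3.2 Bivariate regression

For $d=2$, suppose $K$ is even in each coordinate and unchanged when the coordinates are exchanged. This covers the usual spherical and product kernels. Then $P(u)=u_1u_2^2/\int u_1^4u_2^2K$ solves (3). The sawtooth varies in one coordinate only, but the contributions of all the second derivatives of $m$ cancel.

## 4 Limits to the improvement

We next allow arbitrary bandwidths $b_1,\dots,b_n>0$ in place of $h_n\alpha(X_i)$ in (1). Write the estimator as $\sum_i\ell_i(x)Y_i$ and put
$$\mathrm{MSE}(x;m)=\Big\{\sum_i\ell_i(x)m(X_i)-m(x)\Big\}^2+\sum_i\ell_i^2(x)\sigma^2(X_i),$$
with the value $\infty$ if (1) has no unique minimizer. This is the conditional mean squared error of any rule that chooses the bandwidths from the design and independent randomization. We use two further conditions.

- **(B1)** $f$ is bounded and vanishes outside a compact convex set $S$, and $\sigma^2$ is bounded away from zero.
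- **(B2)** For all $s>0$, the set $\{K\ge s\}$ is convex and $\{0<K<s\}$ has volume at most $Cs^\nu$, for some fixed $\nu>0$.

The uniform, Epanechnikov, biweight and triweight kernels satisfy (B2), in both spherical and product form.

**Theorem 2** *Assume (A1), (B1) and (B2). Fix $D>0$ and let $0<\theta_n=o(1/\log n)$. With probability tending to one, simultaneously for all $b_1,\dots,b_n\in(0,n^D]$, the set*
$$G=\{x\in S:\ \mathrm{MSE}(x;m)\le\theta_n^2n^{-6/(d+6)}\text{ for every monomial }m\text{ of degree 2 or 3}\}$$
*has volume at most $C(\theta_n\log n)^{1/2}+n^{-1}$, which tends to zero.*

By Fubini's theorem, no such rule attains a rate $o(n^{-3/(d+6)}/\log n)$ for all these monomials throughout a set of positive volume. Together with Corollary 1, this identifies $3/(d+6)$ as the best exponent for Lipschitz designs. Further smoothness of $m$ does not raise it.

The old rate does persist if we require uniformity over the whole of $S$, boundary included.

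**Theorem 3** *Assume (A1) and (B1), and let $K$ be continuous and $m(y)=|y|^2$. There is $c>0$ such that, with probability tending to one, every choice of bandwidths has $\sup_{x\in S}\mathrm{MSE}(x;m)\ge cn^{-4/(d+4)}$.*

## 5 Summary

Under (A1)–(A3), a variable bandwidth with a random origin removes the leading conditional bias of the local linear estimator at each fixed interior point, at no cost in asymptotic variance. With a Lipschitz density and Hessian it attains the exponent $3/(d+6)$, which is the best possible under the conditions of Theorem 2.

The gains are pointwise and hold in probability. We do not control the error on $E_n$, and we claim no gain in integrated or unconditional mean squared error. A logarithmic gap remains between the upper and lower bounds for very smooth $m$. The powers of $M$ have not been optimized, and the construction is not proposed as a bandwidth selector for moderate samples.

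## Appendix: Proofs of Theorems 1–3

We begin with two reductions for Theorem 1. With the random origin, $\Pr(x\in E_n)=O(1/M)$. All bounds below are uniform over origins for which $x\notin E_n$, so we fix such an origin.

Next, the hypotheses imply $M^{10}h\to0$ and $nh^d\to\infty$. Only observations within $4\lambda M^6h$ of $x$ receive weight, and the probability that mollification affects any of them is $O(1/n)$. We may therefore take $\alpha_n=a_j\alpha$ on $A_j$.

Write $\delta=\delta_n$, $\alpha_x=\alpha(x)$, $t_0=t(x)$ and $\tau=3\kappa\mu_2\alpha_x^2$. Set
$$V_i=(X_i-x)/h,\qquad w_i=K_{\alpha_n(X_i)}(V_i)/\{nh^df(x)\}.$$
Let $p_j^*(v)$ be $p_j(x+hv)$ with the function $\alpha$ replaced by the constant $\alpha_x$.

**Lemma 1** *Let*
$$W(v)=\sum_{j=0}^5p_j^*(v)K_{a_j\alpha_x}(v),\qquad \Lambda(v)=1-gv_1,\qquad g=\frac1{M(M-t_0)},$$
*and let $\Gamma=\int W(v)(1,v^T)^T(1,v^T)\,dv$. Then, for multi-indices $\gamma$,*
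$$\int W\Lambda=1,\qquad\int W\Lambda\,v=0,\qquad\int W\Lambda\,vv^T=0,\tag{5}$$
$$\Gamma=\operatorname{diag}(1,\tau I)+O(1/M),\qquad\int Wv^\gamma=O(M^2)\quad(|\gamma|=3),\tag{6}$$
$$\sum_iw_iV_i^\gamma-\int Wv^\gamma=\begin{cases}O_p(\delta),&|\gamma|\le2,\\O_p(M^6\delta),&|\gamma|=3,\end{cases}\tag{7}$$
$$nh^d\sum_{X_i\in A_j}w_i^2=\begin{cases}R(K)\alpha_x^{-d}/f(x)+o_p(1),&j=0,\\O_p(\bar p_j),&j\ge1.\end{cases}\tag{8}$$

### Proof of (5) and (6)

Write $W=W_1+W_2$, where
$$W_1=(1-4q)K_{\alpha_x}+\sum_{j=1}^4p_j^*K_{a_j\alpha_x},\qquad W_2=p_5^*\,(K_{2\alpha_x}-K_{\alpha_x}).$$
Because $x\notin E_n$, we have $z(x+hv)=z(x)+v/M^7$ on the support of $W_1$. Likewise $t(x+hv)=t_0+v_1/M$ on the support of $W_2$.

Expand $P(z(x)+v/M^7)$ into homogeneous terms of degrees $l\le3$ in $v$. Multiply one such term by a monomial of degree $k\le3$ and integrate against $K_{a_j\alpha_x}$. The result is $j^{l+k}$ times a factor that does not depend on $j$, and it is zero if $l+k$ is odd. After summation against $c_j$, only $l=k=3$ survives. Hence
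$$\int W_1=1,\qquad\int W_1v=0,\qquad\int W_1vv^T=\mu_2\alpha_x^2(1-4q+30qM^{12})I=\tau I.$$
For $|\gamma|=3$,
$$\int W_1v^\gamma=\frac{3\kappa\mu_2q}{M\alpha_x^4}\cdot\frac{(M^6\alpha_x)^6}{M^{21}}\int KPu^\gamma=\tau M^2\int KPu^\gamma .$$
The moments of $W_2$ are $O(1/M)$, so (6) follows.

Let $e_1$ be the first coordinate vector. By (3), the integrals of $W_1\Lambda$ against $1$, $v$ and $vv^T$ are
$$1,\qquad-g\tau e_1,\qquad\tau(1-gM^2)I.$$
On the support of $W_2$, the product $p_5^*\Lambda=\kappa g(Mt_0+v_1)$ is affine. The function $K_{2\alpha_x}-K_{\alpha_x}$ has zero integral, zero odd moments and second moment matrix $3\mu_2\alpha_x^2I$. The corresponding integrals of $W_2\Lambda$ are therefore
$$0,\qquad g\tau e_1,\qquad\tau gMt_0I.$$
Adding the two triples and using $gM(M-t_0)=1$ gives (5).

### Proof of (7) and (8)

Let $(\phi,s)$ be either $(K(u)u^\gamma,|\gamma|)$ with $|\gamma|\le3$, or $(K^2,-d)$. Fix $j$ and define
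$$F(v)=\{a_j\alpha(x+hv)\}^{s-d}\,\phi\Big(\frac v{a_j\alpha(x+hv)}\Big),\qquad T_j=\frac1{nh^df(x)}\sum_{X_i\in A_j}F(V_i).$$
We claim that
$$T_j=(a_j\alpha_x)^s\int p_j^*(a_j\alpha_xu)\phi(u)\,du+O_p(\bar p_ja_j^s\delta).\tag{9}$$

The function $F$ vanishes for $|v|>\lambda a_j$ and is bounded by $Ca_j^{s-d}$. Since $\eta\le h$, the set $\{|v|\le\lambda a_j:x+hv\in A_j\}$ has volume $O(\bar p_ja_j^d)$. Thus
$$\mathrm{Var}\,T_j\le C\bar p_ja_j^{2s-d}/(nh^d)\le C(\bar p_ja_j^s\delta)^2,$$
where we used $\bar p_j\ge M^{-12}$. The same bounds and the concavity of $\omega$ give
$$\mathrm ET_j=\int1_{A_j}(x+hv)F(v)\,dv+O\{\bar p_ja_j^s\omega(M^6h)\}.$$

Consider the substitution $u=v/\{a_j\alpha(x+hv)\}$. For $|u|\le\rho_1+1$ and large $n$, the map $v\mapsto a_j\alpha(x+hv)u$ is a contraction. Each such $u$ therefore comes from exactly one $v$, and
$$v=a_j\alpha_xu+O(a_j^2h),\qquad du=\{a_j\alpha(x+hv)\}^{-d}\{1+O(a_jh)\}\,dv .$$

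We can now specify $\eta$. It is chosen so that, for all $x$, $\xi$, $j$ and the finitely many pairs $(\phi,s)$,
$$\Big|\int(1_{A_j}-p_j)(x+hv)F(v)\,dv\Big|\le h\,\bar p_ja_j^s.\tag{10}$$
To see that this is possible, note that $1_{A_j}-p_j$ is bounded by one and has integral zero on each cell. So the left side is at most the $L^1$ distance between $F$ and its cellwise average. For fixed $n$, this distance tends to zero with $\eta$, uniformly in $x$. This is immediate from (A3) if $\phi$ is Lipschitz. It follows for general $\phi$ by $L^1$ approximation, because the substitution gives $\|F\|_1\le Ca_j^s\|\phi\|_1$.

It remains to evaluate $\int p_j(x+hv)F(v)\,dv$. On the ball $|v|\le\lambda a_j$, the function $p_j^*$ has Lipschitz constant $O(\bar p_j/a_j)$, because $x\notin E_n$. On the same ball, $p_j(x+hv)=p_j^*(v)+O(\bar p_ja_jh)$. The substitution thus gives the main term in (9), with error $O(\bar p_ja_j^{s+1}h)$. Since $a_jh\le4\delta$, this proves (9).

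The sum $\sum_j\bar p_ja_j^k$ is $O(1)$ for $k\le2$ and $O(M^6)$ for $k=3$. Summing (9) over $j$ therefore gives (7). Taking $\phi=K^2$ and using $p_0^*=1+O(1/M)$ gives (8).

### Proof of Theorem 1

By (6) and (7), the matrix $\hat\Gamma=\sum_iw_i(1,V_i^T)^T(1,V_i^T)$ is invertible with probability tending to one, and $\hat\Gamma^{-1}=\Gamma^{-1}+O_p(\delta)$. The estimator equals $\sum_i\ell_iY_i$ with $\ell_i=w_i\hat\Lambda(V_i)$. Here $\hat\Lambda$ is the affine function whose coefficients form the first column of $\hat\Gamma^{-1}$. In particular, $\sum_i\ell_i=1$ and $\sum_i\ell_iV_i=0$.

By (5), the coefficients of $\Lambda$ form the first column of $\Gamma^{-1}$. So $\hat\Lambda-\Lambda$ has coefficients $O_p(\delta)$, and the slope of $\hat\Lambda$ is $O_p(M^{-2})$. Uniformly over observations with $w_i>0$, it follows that
$$\hat\Lambda(V_i)=1+o_p(1)\ \text{ on }A_0\cup A_5,\qquad\hat\Lambda(V_i)=O_p(M^4)\ \text{ on }A_1\cup\dots\cup A_4.\tag{11}$$
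Using (7), then (5), then (6), we obtain
$$\sum_i\ell_iV_iV_i^T=\int W\hat\Lambda\,vv^T+O_p(M^4\delta)=\int W(\hat\Lambda-\Lambda)\,vv^T+O_p(M^4\delta)=O_p(M^4\delta).$$
Also $\sum_i|\ell_i||V_i|^2=O_p(M^4)$, by (6), (7) and (11). By Taylor's theorem, the conditional bias is
$$\tfrac12h^2\operatorname{tr}\Big\{H_m(x)\sum_i\ell_iV_iV_i^T\Big\}+O\{h^2\omega(M^6h)\}\sum_i|\ell_i||V_i|^2=O_p(h^2M^4\delta).$$
This proves result 1.

Next consider $nh^d\sum_i\ell_i^2\sigma^2(X_i)$. By (8), (11) and the continuity of $\sigma^2$, the set $A_0$ contributes $\Sigma(x)+o_p(1)$. The set $A_5$ contributes $O_p(1/M)$, and the other four sets contribute $O_p(M^8q)=O_p(M^{-4})$. This proves result 2.

On $A_j$ we have $w_i\le Ca_j^{-d}/(nh^d)$. Hence (11) gives $\max_i(nh^d)^{1/2}|\ell_i|=o_p(1)$. Together with $nh^d\sum_i\ell_i^2=O_p(1)$ and (A4), this verifies the conditional Lindeberg condition, in probability, for $(nh^d)^{1/2}\sum_i\ell_iU_i$. This sum therefore converges to $N(0,\Sigma(x))$. The scaled bias is $O_p\{(nh^{d+4})^{1/2}M^4\delta\}=o_p(1)$, and result 3 follows. ∎

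### Proof of Theorem 2

Put $r=n^{-1/(d+6)}$ and $\theta=\theta_n$, and now write $w_i(x)=K_{b_i}(X_i-x)$. No constant below depends on the bandwidths. Tile $\mathbb R^d$ by cubes of side $r$. We work on the event that

- each cube contains at most $Cnr^d=Cr^{-6}$ design points; and
- no design point is within $n^{-d-2}$ of the affine hull of $d$ others.

Since $f$ is bounded and $S$ is compact, Chernoff's inequality and union bounds show that this event has probability tending to one.

For $x\in G$ we have $\ell_i(x)=w_i(x)L_x(X_i)$, where $L_x$ is a nonzero affine function. Let $\|L\|$ denote the Euclidean norm of the coefficients of an affine function $L$. The bias is linear in $m$ and vanishes for affine $m$. Applying it to the cubic $y\mapsto L_x(y)|y-x|^2$, and using the variance term separately, we find
$$\sum_iw_i(x)L_x(X_i)^2|X_i-x|^2\le C\theta r^3\|L_x\|,\qquad\sum_i\ell_i^2(x)\le C\theta^2r^6.\tag{12}$$

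*Step 1: a polynomial bound for $L_x$.* Consider the set of $x$ for which $0<K((X_i-x)/b_i)<n^{-D'}$ for some $i$. By (B2) its volume is at most $Cn^{1+dD-\nu D'}$, which is at most $1/n$ for a large fixed $D'$. Remove this set from $G$ and call the remainder $G'$.

At $x\in G'$, at least $d+1$ weights are positive, and each positive weight is at least $n^{-dD-D'}$. By (12), $|L_x|\le C\theta n^{dD+D'}$ at the vertices of a simplex in $S$ whose heights are at least $n^{-d-2}$. Expanding $L_x$ in barycentric coordinates gives, for a fixed $D''$,
$$\|L_x\|\le\theta n^{D''}\qquad(x\in G').\tag{13}$$

*Step 2: comparison of weights at nearby points.* For some $k_0>0$, the set $\{K\ge k_0\}$ has positive volume. Being convex and symmetric, it contains a ball $\{|u|\le\rho_0\}$. Put $\bar K=\min(K,k_0)$ and $\vartheta=\rho_0/\rho_1$. Define $\bar w_i$ from $\bar K$ in the same way as $w_i$ from $K$, so that $\bar w_i\le w_i\le C\bar w_i$.

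Suppose $0<|u|\le\rho_1$, $0\le s\le|u|$, and the unit vector $\psi$ is within $\vartheta$ of $u/|u|$. Then $u-s\psi$ is a convex combination of $u$ and $u-|u|\psi$, and the latter has norm at most $\rho_0$. By (B2), $\bar K(u-s\psi)\ge\bar K(u)$. For $|u|>\rho_1$ this inequality is trivial. Thus $\bar w_i(x)$ does not decrease when $x$ moves a distance at most $|X_i-x|$, in a direction within $\vartheta$ of the direction to $X_i$.

Fix a cube $T$ of the tiling that meets $S$, and let $3T$ be the concentric cube of side $3r$. Call $i$ *far* if $X_i$ is more than $C_0r$ from the centre of $T$, and *near* otherwise. Take a finite $\vartheta/4$-net $\{\psi_k\}$ of the unit sphere. For large $C_0$, the far indices can be partitioned into sets $I_k$ with the following property. Seen from any point of $3T$, each $X_i$ with $i\in I_k$ is at distance at least $\operatorname{diam}(3T)$, in a direction within $\vartheta/2$ of $\psi_k$.

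For $x\in3T$, define quadratic forms on affine functions by
$$Q_x^k(L)=rn^{-D''}\|L\|^2+\sum_{i\in I_k}\bar w_i(x)L(X_i)^2,\qquad Q_x=\sum_kQ_x^k.$$
By (12) and (13),
$$Q_x(L_x)\le C\theta r\|L_x\|\qquad(x\in G'\cap T).\tag{14}$$
A far weight can be positive only if $b_i\ge r/\rho_1$, so it is at most $Cr^{-d}$. Hence $|\log\det Q_x^k|\le C\log n$ on $3T$.

Divide $T$ into $J^d$ equal subcubes, where $J=\lceil(\log n/\theta)^{1/2}\rceil$. Put $s=C_1r/J$ with $C_1$ a large constant; then $s\le r$ for large $n$. For $x$ and $y$ in the same subcube, the monotonicity above gives
$$Q^k_{y-s\psi_k}\le Q^k_x\le Q^k_{y+s\psi_k}.\tag{15}$$
Let
$$\Delta(y)=\sum_k\big(\log\det Q^k_{y+s\psi_k}-\log\det Q^k_{y-s\psi_k}\big),$$
in which every term is nonnegative. The translates $T\pm s\psi_k$ differ by a set of volume $O(sr^{d-1})$, so $\int_T\Delta\le Cr^d(\log n)/J$.

Call a subcube *regular* if it contains a point $y$ with $\Delta(y)\le1$. The other subcubes have total volume at most $Cr^d(\log n)/J$. At a point with $\Delta(y)\le1$, the eigenvalues of the right side of (15) relative to the left side are at least one, and their product is at most $e$. Hence each is at most $e$, and
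$$Q_x\le e\,Q_{x'}\quad\text{for all }x,x'\text{ in the same regular subcube.}\tag{16}$$

*Step 3: in a regular subcube, $G'$ lies in a thin slab.* Take a regular subcube that meets $G'$. Choose a point $x'$ of $G'$ in it for which $\|L_{x'}\|$ is at least half the supremum over such points. Write $L=L_{x'}$, and let $x$ be any point of $G'$ in the subcube. Local linear regression reproduces affine functions, so
$$L(x)=\sum_i\ell_i(x)L(X_i).$$
By the Cauchy–Schwarz inequality, (16) and (14), the far indices contribute at most
$$C\{Q_x(L_x)Q_x(L)\}^{1/2}\le C\{Q_x(L_x)Q_{x'}(L_{x'})\}^{1/2}\le C\theta r\|L\|$$
in absolute value.

There are $O(r^{-6})$ near indices, so (12) gives $\sum_{\rm near}|\ell_i(x)|\le C\theta$. They therefore contribute at most $C\theta\{|L(x)|+r\|L\|\}$. Since $\theta\to0$, we conclude that
$$|L(x)|\le C\theta r\|L\|.$$
As $S$ is bounded, this also forces $\|L\|\le C|\nabla L|$. So $x$ lies in a slab of width $C\theta r$ about the hyperplane $\{L=0\}$. The slab fills at most a fraction $C\theta J$ of the subcube.

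Summing over the $O(r^{-d})$ cubes that meet $S$, the volume of $G'$ is at most
$$C\{\theta J+(\log n)/J\}\le C(\theta\log n)^{1/2}.$$
Adding the set removed in Step 1 completes the proof. ∎

### Proof of Theorem 3

We may assume that (1) has a unique minimizer at every $x\in S$. With $w_i(x)=K_{b_i}(X_i-x)$, the map
$$x\mapsto\sum_iw_i(x)X_i\Big/\sum_iw_i(x)$$
is then continuous from $S$ to $S$. By Brouwer's theorem it has a fixed point $x$. There $\sum_iw_i(x)(X_i-x)=0$, so $\ell_i(x)=w_i(x)/\sum_kw_k(x)\ge0$. The bias at this point is $\sum_i\ell_i(x)|X_i-x|^2$.

Let $r=n^{-1/(d+4)}$. With probability tending to one, every ball of radius $r$ contains at most $Cnr^d$ design points. If at least half of the total weight $\sum_i\ell_i(x)=1$ lies farther than $r$ from $x$, the bias is at least $r^2/2$. Otherwise the Cauchy–Schwarz inequality gives $\sum_i\ell_i^2(x)\ge1/(4Cnr^d)$. In both cases $\mathrm{MSE}(x;m)\ge cn^{-4/(d+4)}$. ∎
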